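\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf How Large Must the Augmentation Be?\\ Sharp Bounds for Expected Conditional Spectral Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an Expected Conditional Risk Measure (ECRM) built from the mean and the conditional value-at-risk (CVaR), a Markov Decision Process (MDP) becomes risk-neutral once an auxiliary action is carried into the next state. In computations, this action takes only $D$ values. We determine the loss that this restriction forces, for every spectral one-step risk measure and every $D$, up to absolute constants, once the effective horizon exceeds the height of the spectrum. The answer is an explicit geometric mean of second differences of the distortion function. The lower bound holds for all policies with $D$ memory states, even randomized ones that know the MDP. The upper bound is attained by one risk-neutral reformulation that does not depend on the MDP. In particular, a uniform grid is optimal for mean--CVaR up to a constant factor. A per-step loss of $\eps$ requires $\Theta(\eps^{-k})$ values for a mixture of $k$ CVaRs, and $\exp(\Theta(\eps^{-1/2}))$ values for the Gini measure.
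\end{abstract}

\section{INTRODUCTION}
An agent that acts repeatedly in a random environment often has to guard against poor outcomes, whereas most reinforcement learning (RL) algorithms maximize an expectation. A common remedy is to enlarge the Markov Decision Process (MDP) until the \textit{risk-averse} objective becomes a \textit{risk-neutral} one. The usefulness of such a reduction depends on the size of the enlarged MDP.

Expected conditional risk measures (ECRMs) \cite{homem} admit a particularly simple reduction. Yu and Shen \cite{yushen} developed it for discounted MDPs whose one-step risk measure combines the mean and the conditional value-at-risk (CVaR). The agent chooses a threshold before each transition, and the next reward is modified according to that threshold. Their deep Q-learning algorithm restricts the threshold to a uniform grid. Ref.\ \cite[Prop.~1]{yuying} later showed that $(1+1/\alpha)\lambda\gamma/\eps$ grid intervals give an error of at most $\eps/(1-\gamma)$, where $\alpha$ and $\lambda$ are the level and weight of CVaR and $\gamma$ is the discount factor. These results leave open whether a different reduction could be much smaller, and how far the approach extends beyond one CVaR.

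The natural larger class consists of the spectral risk measures \cite{acerbi}, which are the mixtures of CVaRs. Ref.\ \cite{pichler} represented them by optimizing over expected utilities. For the static risk of the total cost, Refs.\ \cite{bg,kim} approximated this representation to accuracy $\eps$ with $O(L/\eps)$ real parameters, where $L$ bounds the spectrum. Since the utilities are concave and $L$-Lipschitz, the entropy bound of \cite{bronshtein} implies that $\exp(O(\sqrt{L/\eps}))$ of them suffice. These are upper bounds that depend on the spectrum only through $L$. Refs.\ \cite{fz,fk} studied how many real parameters are needed to elicit a spectral risk measure exactly. Neither kind of result bounds the memory of a policy from below, because a policy can act well without evaluating its risk accurately.

This paper contributes a lower bound on the loss of every policy with $D$ memory states, together with a model-free reformulation that matches it. Both are governed by one explicit quantity $\kappa_g(D)$, with constants that do not depend on the risk measure (Theorem \ref{thm:main}). Thus, in the worst case over long horizons, no design with $D$ memory states improves on reductions of the type in \cite{yushen} by more than a constant factor. Table \ref{tab} lists consequences, which are derived in Section \ref{sec:cases}. We know of no earlier lower bound on the size of the ECRM augmentation.

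\begin{table}[ht]
\centering
\caption{Auxiliary values needed for a loss of $\eps/(1-\gamma)$, as $\eps\to0$}
\label{tab}
\begin{tabular}{ll}
\toprule
One-step risk measure & Number of values\\
\midrule
Mean--CVaR & $\Theta(\lambda(1-\alpha)/\eps)$\\
Mixture of $k$ CVaRs & $\Theta(\eps^{-k})$\\
Spectral, but not a finite mixture & superpolynomial in $1/\eps$\\
Gini & $\exp(\Theta(\eps^{-1/2}))$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are classical. The form of $\kappa_g$ is modeled on the entropy numbers of diagonal operators \cite{gks}. The lower bound ends with the usual volume argument for quantization \cite{gl}. The upper bound uses adaptive dyadic partitions in the manner of \cite{bs} and a Vitali-type selection.

\section{Preliminaries}
\subsection{Spectral One-Step Risk Measures}
A \textit{distortion} is a continuous convex function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a random reward $X\in[0,1]$, its spectral risk measure is
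\begin{equation*}
\rho_g(X)=\int_0^1 g(\Pr(X>z))\,dz ,
\end{equation*}
and larger values are better. The height of the spectrum is $L=g'(1-)\in[1,\infty]$. The measure $(1-\lambda)\E+\lambda\,\mathrm{CVaR}_\alpha$ of \cite{yushen} has the distortion
\begin{equation}
g(x)=(1-\lambda)x+\tfrac{\lambda}{\alpha}[x-(1-\alpha)]_+ .\label{eq:mc}
\end{equation}

For $I=[a,b]\subset[0,1]$, define the second difference
\begin{align}
w(I)&=g(a)+g(b)-2g\big(\tfrac{a+b}{2}\big)\nonumber\\
&=\int_{(a,b)}\min\{x-a,b-x\}\,g''(dx).\label{eq:w}
\end{align}
We call intervals \textit{non-overlapping} if their interiors are disjoint. By \eqref{eq:w}, $w$ is monotone under inclusion, and its sum over non-overlapping intervals is at most $w([0,1])\le1$. On $I$, the chord of $g$ exceeds $g$ by at most $w(I)$, because the excess is concave, nonnegative, and equal to $w(I)/2$ at the midpoint.

\subsection{Markov Decision Processes with ECRMs}
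An MDP has finite state and action spaces, a transition kernel, rewards $r_t=r(s_t,a_t)\in[0,1]$, and a fixed initial state. Policies may be randomized and history dependent. Let $\mathcal F_t$ contain the history through the decision at stage $t$, including the random draws of the policy. The objective is
\begin{equation*}
\mathbb F(\pi)=\E[r_1]+\sum_{t\ge2}\gamma^{t-1}\E\big[\rho_g(r_t\mid\mathcal F_{t-1})\big],
\end{equation*}
where $\rho_g$ is applied to the conditional law. For deterministic policies and the distortion \eqref{eq:mc}, this is the objective of \cite{yushen} with constant risk parameters.

\begin{definition}
A \textit{$D$-state policy} keeps a memory $d_t\in\{1,\ldots,D\}$, with $d_1$ fixed, and draws $(a_t,d_{t+1})$ from a distribution $\pi_t(\cdot\mid s_t,d_t)$. Let $\Pi_D$ be the set of these policies. The \textit{worst-case loss} is
\begin{equation*}
\Delta_\gamma(D)=\sup_{\text{MDPs}}\Big(\sup_\pi\mathbb F(\pi)-\sup_{\pi\in\Pi_D}\mathbb F(\pi)\Big).
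\end{equation*}
\end{definition}

Like the threshold in \cite{yushen}, $d_{t+1}$ is chosen before $s_{t+1}$ is revealed. Consider any reformulation that appends a $D$-valued auxiliary action and carries it into the next state. However it modifies the rewards, its Markov policies belong to $\Pi_D$. A lower bound on $\Delta_\gamma(D)$ therefore applies to all such reformulations.

\subsection{Model-Free Risk-Neutral Reformulations}
\begin{definition}
Bounded Borel functions $u_1,\ldots,u_D$ on $[0,1]$ form a \textit{reformulation with error $\delta$} if
\begin{equation}
0\le\rho_g(X)-\max_d\E[u_d(X)]\le\delta\label{eq:reform}
\end{equation}
for every random $X\in[0,1]$. Let $\mathcal E(D)$ be the infimum of the attainable errors.
\end{definition}

The associated risk-neutral MDP has states $(s,d)$, actions $(a,d')$ and rewards $u_d(r(s,a))$, except that the first reward is left unchanged. Its Bellman operator is the ordinary one,
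\begin{equation*}
\mathcal TV(s,d)=\max_{a,d'}\big\{u_d(r(s,a))+\gamma\E[V(s',d')\mid s,a]\big\},
\end{equation*}
and it has an optimal deterministic Markov policy \cite{puterman}. The next lemma is the reduction of \cite{homem,yushen} with an error term.

\begin{lemma}\label{lem:reduce}
Under \eqref{eq:reform}, this policy loses at most $\gamma\delta/(1-\gamma)$ in $\mathbb F$. Hence $(1-\gamma)\Delta_\gamma(D)\le\gamma\,\mathcal E(D)$.
\end{lemma}
\proof
Given any policy $\pi$, let $d_t$ maximize $\E[u_d(r_t)\mid\mathcal F_{t-1}]$ over $d$. This choice is available at stage $t-1$, so it extends $\pi$ to the augmented MDP, with risk-neutral value at least $\mathbb F(\pi)-\gamma\delta/(1-\gamma)$. By the first inequality in \eqref{eq:reform}, the risk-neutral value of the optimal augmented policy is at most its value under $\mathbb F$.
\endproof

\section{Optimal Augmentation for Spectral Risk Measures}
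The following quantity measures how many separate regions of curvature of $g$ can matter at resolution $D$.

\begin{definition}
For an integer $D\ge1$, let
\begin{equation*}
\kappa_g(D)=\sup\Big(\frac1D\prod_{i=1}^n w(I_i)\Big)^{1/n},
\end{equation*}
where the supremum is over all $n\ge1$ and all non-overlapping closed intervals $I_1,\ldots,I_n\subset[0,1]$.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every distortion $g$, every $D\ge1$ and every $\gamma\in[1/2,1)$,
\begin{align*}
c\min\Big\{1,\frac{1}{(1-\gamma)L}\Big\}\kappa_g(D)&\le(1-\gamma)\Delta_\gamma(D)\\
&\le\mathcal E(D)\le C\kappa_g(D).
\end{align*}
Moreover, even if $L=\infty$,
\begin{equation*}
\mathcal E(D)\ge\liminf_{\gamma\to1}\,(1-\gamma)\Delta_\gamma(D)\ge\kappa_g(D)/36 .
\end{equation*}
\end{theorem}

In particular, $(1-\gamma)\Delta_\gamma(D)$, $\mathcal E(D)$ and $\kappa_g(D)$ agree up to absolute constants whenever $1/(1-\gamma)\ge\max\{2,L\}$. The middle inequality is Lemma \ref{lem:reduce}. We prove the lower and upper bounds in turn.

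\subsection{A Lower Bound for All Finite-Memory Policies}
Fix a partition of $[0,1]$ into intervals $I_1,\ldots,I_n$, listed from left to right, with $w_i=w(I_i)>0$. Let $p_i=|I_i|$, and let $\theta_i$ be the slope of the chord of $g$ over $I_i$. Then $0<\theta_1\le\cdots\le\theta_n\le L$ and $\sum_ip_i\theta_i=1$.

We construct an MDP in which the agent sees a vector $y$ and is then asked for one of its coordinates. A later payment cancels the linear effect of its answer. What remains is a penalty for wrong answers, which the risk measure itself supplies.

\begin{lemma}\label{lem:copy}
Let $y\in[0,1]^n$, and let $A_1,\ldots,A_n$ be random variables in $[0,1]$. Let $X$ follow the mixture that gives weight $p_i/2$ to the constant $y_i$ and weight $p_i/2$ to the law of $A_i$. Then
\begin{equation*}
\rho_g(X)\le\frac12\sum_{i=1}^n\Big(p_i\theta_i(y_i+\E A_i)-w_i\E|y_i-A_i|\Big).
\end{equation*}
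Equality holds if $y_1\ge\cdots\ge y_n$ and $A_i=y_i$ for all $i$.
\end{lemma}
\proof
The increments of $g$ over the left and right halves of $I_i$ are $b_i^-=(p_i\theta_i-w_i)/2$ and $b_i^+=(p_i\theta_i+w_i)/2$. Since $g'$ is nondecreasing, every measurable $\xi:[0,1]\to[0,1]$ satisfies $g(\int\xi)\le\int\xi g'$.

Fix $z$. Let $\xi$ equal $\Pr(\max\{y_i,A_i\}>z)$ on the left half of $I_i$ and $\Pr(\min\{y_i,A_i\}>z)$ on the right half. Then $\int\xi=\Pr(X>z)$. Integrating over $z$ gives
\begin{equation*}
\rho_g(X)\le\sum_i\big(b_i^-\,\E\max\{y_i,A_i\}+b_i^+\,\E\min\{y_i,A_i\}\big),
\end{equation*}
which is the stated bound. In the equality case, $\{i:y_i>z\}$ is an initial segment of the indices. Hence $g(\Pr(X>z))=\sum_{i:y_i>z}p_i\theta_i$ and $\rho_g(X)=\sum_ip_i\theta_iy_i$.
\endproof

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$ and $\beta=\min\{1,\frac{\gamma}{2(1-\gamma)\theta_n}\}$. Then
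\begin{equation*}
\Delta_\gamma(D)\ge\frac{\beta\gamma^2}{36(1-\gamma)}\Big(\frac1D\prod_{i=1}^nw_i\Big)^{1/n}.
\end{equation*}
\end{theorem}
\proof
Fix an integer $N\ge1$ and use the action set $\{0,1/N,\ldots,1\}$. Let $y^*$ be uniform on $\{1\ge y_1\ge\cdots\ge y_n\ge0\}$, and let $y$ be $y^*$ rounded down to multiples of $1/N$. The MDP repeats the following cycle, in which actions matter only at query states.
\begin{enumerate}
\item The initial state pays $0$ and moves to a state labeled by a fresh draw of $y$.
\item State $y$ pays $0$. For each $i$, it moves to the \textit{passive state} $(i,y_i)$ with probability $p_i/2$, and to the \textit{query state} $i$ with probability $p_i/2$.
\item The passive state $(i,y_i)$ pays $\beta y_i$ and returns to the initial state.
\item At query state $i$, action $a$ pays $\beta a$. It leads back to the initial state through a deterministic path of $T_i$ states, each of which pays $\beta\theta_i(1-a)/\sum_{j=1}^{T_i}\gamma^j$.
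\end{enumerate}
Here $T_i$ is the least integer with $\sum_{j=1}^{T_i}\gamma^j\ge\beta\theta_i$, so all rewards lie in $[0,1]$. Since $\beta\theta_i\le\gamma/(2(1-\gamma))$, this integer exists, and its minimality gives $\gamma^{T_i-1}>1/2$. Therefore $(T_i-1)/2\le\sum_{j=1}^{T_i-1}\gamma^j<\theta_i$. The length $\ell$ of a cycle does not depend on the policy, and
\begin{equation*}
\E\ell\le3+\tfrac12\textstyle\sum_ip_i(1+2\theta_i)=9/2 .
\end{equation*}
The starting times $t_1=1,t_2,\ldots$ of the cycles thus satisfy
\begin{equation}
\sum_k\E\gamma^{t_k-1}=\frac1{1-\E\gamma^\ell}\ge\frac{2}{9(1-\gamma)}.\label{eq:renew}
\end{equation}

Consider a $D$-state policy and a cycle that starts at time $t$. Condition on $\mathcal F_{t+1}$, which determines $y$ and $d=d_{t+2}$. The action $A_i$ at query state $i$ has a law that depends only on $(t,d,i)$. Write $\bar a(t,d)$ for the vector of means, and put $\|x\|=\sum_iw_i|x_i|$.

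Every reward of the cycle except $r_{t+2}$ is known one stage in advance, so $\rho_g$ leaves it unchanged. With $X$ as in Lemma \ref{lem:copy}, the conditional contribution of the cycle to $\mathbb F$ is
\begin{align*}
&\beta\gamma^{t+1}\Big(\rho_g(X)+\tfrac12\sum_ip_i\theta_i(1-\E A_i)\Big)\\
&\quad\le\frac{\beta\gamma^{t+1}}{2}\Big(\sum_ip_i\theta_i(1+y_i)-\|y-\bar a(t,d)\|\Big),
\end{align*}
by that lemma and Jensen's inequality. The unrestricted policy that remembers $y$ and answers $y_i$ attains the right-hand side without the norm term. The cycle therefore loses at least $\frac12\beta\gamma^{t+1}\min_d\|y-\bar a(t,d)\|$.

Let $\kappa=(\prod_iw_i/D)^{1/n}$. The density of $y^*$ is at most $n!$, and a ball of radius $s$ has volume $(2s)^n/(n!\prod_iw_i)$. For $s\le\kappa/2$, it follows that
\begin{equation*}
\Pr\big(\min_d\|y^*-\bar a(t,d)\|\le s\big)\le(2s/\kappa)^n\le2s/\kappa .
\end{equation*}
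The expected minimum is thus at least $\kappa/4$. Rounding lowers it by at most $\sum_iw_i/N\le1/N$. Since $y$ is independent of the starting time of its cycle, \eqref{eq:renew} bounds the total loss from below by
\begin{equation*}
\frac{\beta\gamma^2}{9(1-\gamma)}\Big(\frac\kappa4-\frac1N\Big).
\end{equation*}
Letting $N\to\infty$ proves the claim.
\endproof

Any non-overlapping family can be enlarged to a partition with the same number of intervals, without decreasing any $w_i$. For $\gamma\ge1/2$, we have $\beta\gamma^2\ge\frac1{16}\min\{1,1/((1-\gamma)L)\}$. For a fixed partition, $\beta=1$ when $\gamma$ is close to $1$. Theorem \ref{thm:lower} therefore gives both lower bounds in Theorem \ref{thm:main}, with $c=1/576$.

\subsection{A Matching Model-Free Reformulation}
\begin{theorem}\label{thm:upper}
For all $g$ and $D$, $\mathcal E(D)\le2^{82}\kappa_g(D)$.
\end{theorem}

We make no attempt to optimize the constant. The proof occupies the rest of this section. We first replace $\rho_g$ by a finite mixture of CVaRs, with one threshold per level. A separate grid for each threshold would be wasteful, because nearby levels can often share a threshold. We therefore group the levels according to the law of $X$, and then count the threshold vectors that can result.

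Put $K=2^{75}$ and $\eps=K\kappa_g(D)$. If $w([0,1])\le\eps$, the single function $u(r)=r-\eps$ has error at most $\eps$. Assume from now on that $w([0,1])>\eps$. Then $\eps>0$, and any $k\ge1$ non-overlapping intervals satisfy
\begin{equation}
\prod_{i=1}^k\frac{w(I_i)}{\eps}\le DK^{-k}.\label{eq:budget}
\end{equation}

\textit{Step 1: Finitely many levels.}
Start from $x_0=0$. While $w([x_j,1])>\eps$, choose $x_{j+1}\in(x_j,1)$ with $w([x_j,x_{j+1}])=\eps$. This stops after $n\le1/\eps$ steps, with $n\ge1$. We call $x_1,\ldots,x_n$ the \textit{nodes}. The linear interpolant of $g$ at $0$, $1$ and the nodes has the form
\begin{equation*}
\hat g(x)=bx+\sum_{j=1}^n\nu_j[x-x_j]_+,\qquad 0\le\hat g-g\le\eps .
\end{equation*}
Each $\nu_j$ is positive, since otherwise $g$ would be affine on $[x_{j-1},x_j]$. Write $\nu(I)=\sum_{x_j\in I}\nu_j$. Applying \eqref{eq:w} to $\hat g$ gives, for every closed interval $I\subset[0,1]$,
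\begin{equation}
\sum_{x_j\in I}\nu_j\,\mathrm{dist}(x_j,\partial I)\le w(I)+2\eps .\label{eq:what}
\end{equation}
Following the CVaR representation of \cite{ru}, define for $\eta\in[0,1]^n$
\begin{equation*}
u_\eta(r)=br-\eps+\sum_{j=1}^n\nu_j\big(\min\{r,\eta_j\}-x_j\eta_j\big).
\end{equation*}

Now fix $X$, and let $v(z)=\Pr(X>z)$ for all real $z$. For $x\in(0,1)$ and $\zeta\in[0,1]$, put $q(x)=\inf\{z:v(z)\le x\}\in[0,1]$ and
\begin{align}
c_x(\zeta)&=\int_0^1[v(z)-x]_+\,dz-\int_0^\zeta(v(z)-x)\,dz\nonumber\\
&=\Big|\int_{q(x)}^{\zeta}|v(z)-x|\,dz\Big|.\label{eq:c}
\end{align}
Since $\E\min\{X,\zeta\}=\int_0^\zeta v$ and $0\le\rho_{\hat g}-\rho_g\le\eps$,
\begin{equation}
0\le\rho_g(X)-\E u_\eta(X)\le\eps+\sum_j\nu_jc_{x_j}(\eta_j).\label{eq:err}
\end{equation}
We will choose $\eta=\eta(X)$ so that the last sum is at most $119\eps$, and so that at most $D$ vectors occur as $X$ varies.

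\textit{Step 2: Grouping the levels.}
Let $\mu(I)$ be the length of the interval $\{z\in\mathbb R:v(z)\in I\}$. It is infinite if $I$ contains $0$ or $1$, and at most $1$ if $I\subset(0,1)$. For a half-open dyadic interval $Q\subset[0,1)$, let $Q^+$ be its parent. Let $3Q$ and $5Q$ be the closed concentric intervals of lengths $3|Q|$ and $5|Q|$.

Given $\tau>0$, call $Q$ \textit{split} if $\nu(Q)>0$ and $\nu(Q)|Q|\mu(5Q)>\tau$. The root is split, ancestors of split intervals are split, and sufficiently short intervals are not. A \textit{leaf} is a non-split interval $G$ with $\nu(G)>0$ whose parent is split. The leaves are disjoint and cover the nodes. Each leaf satisfies
\begin{equation}
\nu(G)|G|\mu(5G)\le\tau,\quad\text{and hence}\quad5G\subset(0,1).\label{eq:leaf}
\end{equation}

The number of leaves lies between $1$ and $n$, and it cannot decrease when $\tau$ decreases. Let $m$ be the least positive integer such that $\tau=\eps/m$ gives at most $m$ leaves. It gives exactly $m$: if $m>1$, then $\eps/(m-1)$ already gives at least $m$. Fix $\tau=\eps/m$. List the leaves as $G_1,\ldots,G_m$ from left to right, and let $B_i$ be the set of nodes in $G_i$.

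Call a leaf $G$ \textit{heavy} if
\begin{equation}
\nu(G)|G^+|\mu(5G^+)>\tau/2 .\label{eq:heavy}
\end{equation}
Go through the heavy leaves in order of nonincreasing $\nu(G)$, and \textit{select} $G$ if $3G$ is disjoint from $3G'$ for every previously selected $G'$. Let $\Lambda$ be the set of indices of the selected leaves. We use two facts.
\begin{itemize}
\item[(a)] Every split $Q$ contains a heavy leaf $G$ with $G^+\subset Q$. Indeed, take a minimal split interval in $Q$ and its child of larger $\nu$-mass.
\item[(b)] For every heavy $G$, there is a selected $G'$ with $\nu(G')\ge\nu(G)$ and $3G\cap3G'\ne\emptyset$. This follows from the selection rule.
\end{itemize}

We call $(B_1,\ldots,B_m,\Lambda)$ the \textit{pattern} of $X$. For $i\in\Lambda$, let $R_i$ be the distance from the convex hull of $B_i$ to the set
\begin{equation*}
\{0,1\}\cup\bigcup\{B_j:\ j\in\Lambda\setminus\{i\}\ \text{or}\ |j-i|\ge2\}.
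\end{equation*}
Let $J_i$ be the closed $R_i/2$-neighborhood of that hull, and put $W_i=\max\{1,w(J_i)/\eps\}$. The intervals $J_i$ are non-overlapping and lie in $[0,1]$. Both $J_i$ and $W_i$ depend on $X$ only through its pattern.

\begin{lemma}\label{lem:weights}
We have $\nu(G_i)|G_i|\le12\eps W_i$ for all $i\in\Lambda$, and $\prod_{i\in\Lambda}W_i\le DK^{-m/5}$.
\end{lemma}
\proof
Let $G=G_i$ be selected, and let $Q$ be either of the two dyadic intervals of length $|G|/2$ adjacent to $G$. Then $3Q\subset3G$ and $5Q\subset5G$. Suppose that $Q$ is split, and let $G'\subset Q$ be the heavy leaf from (a). By \eqref{eq:heavy} and \eqref{eq:leaf},
\begin{equation*}
\nu(G')\tfrac{|G|}{2}\mu(5G)>\tfrac\tau2\ge\nu(G)\tfrac{|G|}{2}\mu(5G),
\end{equation*}
so $\nu(G')>\nu(G)$. By (b), some selected $G''$ has $\nu(G'')>\nu(G)$, and $3G''$ meets $3G'\subset3G$. This contradicts the selection rule.

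Thus $Q$ is not split, and its nodes, if any, lie in a single leaf next to $G$. Every $B_j$ with $|j-i|\ge2$ is therefore at distance at least $|G|/2$ from $G$. The points $0$ and $1$ and the other selected leaves lie outside $3G$. Hence $R_i\ge|G|/2$, and \eqref{eq:what} gives
\begin{equation*}
\nu(G)|G|/4\le w(J_i)+2\eps\le3\eps W_i .
\end{equation*}

For the product bound, take the $k'$ intervals $J_i$ with $w(J_i)>\eps$. Consider also the $m-1$ gaps $[\max B_j,\min B_{j+1}]$. Each gap joins consecutive nodes, so it has $w=\eps$. Since $J_i$ does not reach $B_{i-2}$ or $B_{i+2}$, it overlaps at most four gaps. Add every gap that overlaps none of the $k'$ intervals. The resulting non-overlapping family has at least
\begin{equation*}
k'+[m-1-4k']_+\ge(m-1)/4
\end{equation*}
members, and its product of the ratios $w/\eps$ equals $\prod_{i\in\Lambda}W_i$. If the family is empty, replace it by $\{[0,1]\}$, which only increases the product. It now has at least $\max\{1,(m-1)/4\}\ge m/5$ members, and \eqref{eq:budget} applies.
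\endproof

\textit{Step 3: Choosing the thresholds.}
For $i\in\Lambda$, put $h_i=1/(m\lceil96W_i\rceil)$. Lemma \ref{lem:weights} and \eqref{eq:heavy} give
\begin{equation}
h_i\le\frac{\tau}{8\nu(G_i)|G_i|}<\frac{\mu(5G_i^+)}{2}.\label{eq:h}
\end{equation}
Let $Z_i$ be the closure of the nonempty interval $\{z:v(z)\in5G_i^+\}$. Because $v$ is monotone, $Z_i$ contains $q(x)$ for all $x\in3G_i$. Let $q_i$ be the value of $q$ at the center of $G_i$. By \eqref{eq:h}, $Z_i$ contains $[q_i-h_i,q_i]$ or $[q_i,q_i+h_i]$. Rounding $q_i$ in that direction to a multiple of $h_i$ gives a point $\zeta_i\in Z_i\cap[0,1]$, which we call an \textit{anchor}.

\begin{lemma}\label{lem:anchor}
For every leaf $G$, there is an anchor $\zeta$ such that $\nu(G)c_x(\zeta)\le119\tau$ for all $x\in G$.
\end{lemma}
\proof
If $z$ lies strictly between $q(x)$ and $q(x')$, then $v(z)$ lies between $x$ and $x'$. We first deduce that, for a dyadic $Q$ and points $x\in Q$ and $x'\in3Q$ of $(0,1)$,
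\begin{equation}
c_x(\zeta)\le3|Q|\mu(5Q)+3c_{x'}(\zeta).\label{eq:transfer}
\end{equation}
In the last integral of \eqref{eq:c}, the points with $v(z)\in5Q$ contribute at most $3|Q|\mu(5Q)$. Almost every other point of that integral lies between $q(x')$ and $\zeta$. At such a point, $|v(z)-x'|\ge|Q|\ge|x-x'|/2$, so $|v(z)-x|\le3|v(z)-x'|$. This proves \eqref{eq:transfer}.

Next, let $i\in\Lambda$ and $x'\in3G_i$. The segment from $q(x')$ to $\zeta_i$ lies in $Z_i$ and has length at most $\mu(5G_i)+h_i$. In its interior, $|v-x'|\le10|G_i|$. By \eqref{eq:leaf} and \eqref{eq:h},
\begin{equation}
\nu(G_i)c_{x'}(\zeta_i)\le10(\tau+\tau/8)\le12\tau .\label{eq:sel}
\end{equation}

If $G$ is heavy, take the selected leaf $G_i$ from (b) and a point $x'\in3G\cap3G_i$. Apply \eqref{eq:transfer} with $Q=G$, and use \eqref{eq:leaf} and \eqref{eq:sel}. This gives $\nu(G)c_x(\zeta_i)\le3\tau+36\tau=39\tau$ for all $x\in G$.

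If $G$ is not heavy, apply (a) to $G^+$ to obtain a heavy leaf $G'$. Inequality \eqref{eq:heavy} holds for $G'$ and fails for $G$, while $(G')^+\subset G^+$. Hence $\nu(G')>\nu(G)$. Let $\zeta$ be the anchor just found for $G'$. Then \eqref{eq:transfer}, with $Q=G^+$ and $x'\in G'$, gives $\nu(G)c_x(\zeta)\le3\tau/2+117\tau\le119\tau$.
\endproof

Define $\eta(X)$ by giving all nodes of $B_i$ the smallest anchor that minimizes $\sum_{x_j\in B_i}\nu_jc_{x_j}(\zeta)$. By Lemma \ref{lem:anchor}, the right-hand side of \eqref{eq:err} is at most $\eps+119m\tau=120\eps$.

By \eqref{eq:c}, the anchor given to $B_i$ maximizes $\int_0^\zeta v-\bar x_i\zeta$ among the anchors, where $\bar x_i$ is the $\nu$-weighted mean of $B_i$. Since $\bar x_1<\cdots<\bar x_m$, the assigned anchors are nonincreasing in $i$.

\textit{Step 4: Counting the threshold vectors.}
\begin{lemma}\label{lem:count}
As $X$ varies, $\eta(X)$ takes at most $D$ values.
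\end{lemma}
\proof
Fix $m$. The distinct nonempty intersections of dyadic intervals with the set of nodes form a binary tree under inclusion, and this tree does not depend on $X$. The sets $B_1,\ldots,B_m$ are the terminal vertices of a full binary subtree with the same root. The Catalan bound leaves at most $4^m$ possibilities for them. There are at most $2^m$ possibilities for $\Lambda$.

Now fix the pattern, and with it all $W_i$ and $h_i$. The integers $\lfloor mq_i\rfloor$, $i\in\Lambda$, form a monotone sequence in $\{0,\ldots,m\}$, for which there are at most $\binom{m+|\Lambda|}{m}\le4^m$ possibilities. Given this sequence, $\zeta_i$ has at most $\lceil96W_i\rceil+1\le2^7W_i$ possible values. Given the anchors, there are at most $4^m$ monotone ways to assign them to $B_1,\ldots,B_m$.

By Lemma \ref{lem:weights}, this value of $m$ produces at most $2^{14m}DK^{-m/5}=2^{-m}D$ vectors. Summing over $m\ge1$ gives at most $D$.
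\endproof

The functions $u_{\eta(X)}$ thus form a reformulation with at most $D$ members and error $120\eps\le2^{82}\kappa_g(D)$. This family depends only on $g$ and $D$. Theorems \ref{thm:upper} and \ref{thm:main} are proved.

\section{Case Studies of Spectral Risk Measures}\label{sec:cases}
\subsection{The Mean--CVaR Measure}
For the measure used in \cite{yushen}, the constants are moderate and the horizon need not exceed $L$.

\begin{corollary}
For the distortion \eqref{eq:mc}, all $\alpha\in(0,1)$, $\lambda\in(0,1]$, $D\ge1$ and $\gamma\in[2/3,1)$,
\begin{equation*}
\frac{\gamma^2}{36}\cdot\frac{\lambda(1-\alpha)}{(1-\gamma)D}\le\Delta_\gamma(D)\le\gamma\cdot\frac{\lambda(1-\alpha)}{(1-\gamma)D}.
\end{equation*}
\end{corollary}
\proof
For the lower bound, apply Theorem \ref{thm:lower} with $n=1$. Here $\theta_1=\beta=1$ and $w_1=\frac\lambda\alpha\min\{\alpha,1-\alpha\}\ge\lambda(1-\alpha)$.

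For the upper bound, let $\eta_d=(d-1+\alpha)/D$ and
\begin{equation*}
u_d(r)=(1-\lambda)r+\lambda\eta_d-\tfrac\lambda\alpha[\eta_d-r]_+ .
\end{equation*}
Then $\rho_g(X)-\E u_d(X)=\frac\lambda\alpha c_{1-\alpha}(\eta_d)$. Choose $d$ with $q(1-\alpha)\in[(d-1)/D,d/D]$. If $\eta_d\le q(1-\alpha)$, the last integrand in \eqref{eq:c} is at most $\alpha$, on a segment of length at most $(1-\alpha)/D$. Otherwise, it is at most $1-\alpha$, on a segment of length at most $\alpha/D$. The error is thus at most $\lambda(1-\alpha)/D$, and Lemma \ref{lem:reduce} applies.
\endproof

The grid $\{0,1/D,\ldots,1\}$ of \cite{yushen} has the same error bound, because one can always round down by at most $(1-\alpha)/D$ or up by at most $\alpha/D$. Hence the factor $1+1/\alpha$ in \cite{yuying} can be replaced by $1-\alpha$, and no other scheme improves on that grid by more than a constant factor in the worst case.

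\subsection{Mixtures of Several CVaRs}
\begin{corollary}
Fix $\gamma\in(0,1)$. If $\rho_g$ gives positive weight to exactly $k\ge1$ CVaR levels in $(0,1)$, and any remaining weight to the mean, then $\Delta_\gamma(D)=\Theta(D^{-1/k})$. If $\rho_g$ is not a finite mixture of CVaRs and the mean, then $D^{\sigma}\Delta_\gamma(D)\to\infty$ for every $\sigma>0$.
\end{corollary}
\proof
By \eqref{eq:w}, $w(I)>0$ exactly when the interior of $I$ meets the support of $g''$. If that support has at least $k$ points in $(0,1)$, some partition into $k$ intervals has all $w_i>0$. Theorem \ref{thm:lower} then gives $\Delta_\gamma(D)=\Omega(D^{-1/k})$. If it has exactly $k$ points, only families with $n\le k$ have a positive product, so $\kappa_g(D)\le D^{-1/k}$.
\endproof

Because the constants in Theorem \ref{thm:main} are absolute, it also shows when an extra level begins to matter. Take the equal mixture of the levels $\alpha\le1/4$ and $(1+\delta)\alpha$, with $0<\delta\le1$. Here $w([0,1])=1$, and by \eqref{eq:w} the best pair of intervals meets halfway between the two kinks. This gives
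\begin{equation*}
\kappa_g(D)=\max\Big\{\frac1D,\ \frac{\delta}{4\sqrt{(1+\delta)D}}\Big\}.
\end{equation*}
The two levels behave as one until $D$ reaches order $\delta^{-2}$.

\subsection{The Gini Measure and the Worst Spectrum}
The Gini measure has $g(x)=x^2$. It equals $\E X-\frac12\E|X-X'|$, where $X'$ is an independent copy of $X$.

\begin{corollary}
For the Gini measure, $(1-\gamma)\Delta_\gamma(D)=\Theta(1/\log^2(2D))$, uniformly in $\gamma\in[1/2,1)$. The supremum of $(1-\gamma)\Delta_\gamma(D)$ over all distortions and all $\gamma\in[1/2,1)$ is $\Theta(1/\log(2D))$.
\end{corollary}
\proof
For the Gini measure, $L=2$ and $w(I)=|I|^2/2$. By the inequality of arithmetic and geometric means, equal intervals are best. Hence $\kappa_g(D)=\max_nD^{-1/n}/(2n^2)=\Theta(1/\log^2(2D))$.

For any $g$, the same inequality and $\sum_iw(I_i)\le1$ give $\kappa_g(D)\le\max_nD^{-1/n}/n=O(1/\log(2D))$. Conversely, take $n=\lceil\log_2(2D)\rceil$ and the equal mixture of the levels $\alpha_j=4^{-j}$, $1\le j\le n$. The intervals $[1-2\alpha_j,1-\alpha_j/2]$ are non-overlapping, and each has $w=1/(2n)$. Hence $\kappa_g(D)\ge1/(4n)$. Theorem \ref{thm:main} gives both claims.
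\endproof

\section{CONCLUSIONS}
We determined the order of the loss caused by a finite augmentation in MDPs with expected conditional spectral risk measures. The uniform grid of \cite{yushen} is optimal for mean--CVaR up to a constant factor. Among spectral risk measures, the approach has polynomial size exactly for finite mixtures of CVaRs. Over long horizons, knowledge of the model, randomization and time dependence improve the worst-case loss by at most an absolute factor.

Some questions remain. When $(1-\gamma)L$ is large, the general bounds in Theorem \ref{thm:main} differ by that factor, and we have not determined the correct dependence. Our hard MDPs grow with $D$, so bounds for a prescribed number of states or actions would also be of interest. Finally, the constant in Theorem \ref{thm:upper} would have to be reduced greatly before its construction could be used in practice.

\end{document}
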